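# Agnostic Interpolation Learning via Held-Out Likelihood Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the shortest program that fits a training set generalizes when nothing is assumed about the labels. Suppose some short binary classifier has error $L$. Manoj and Srebro (2023) showed that the shortest interpolating program has error about $2L(1-L)$ under independent label noise, and at most $1-L^L(1-L)^{1-L}\approx L\log(1/L)$ in general. They left the gap open. We prove that the smaller bound holds for every distribution whose input length is subexponential in the sample size, at the finite-sample rate previously known for independent noise. The bound is optimal, and it extends to many classes, two-part codes and randomly drawn interpolators. For a fixed distribution, we show that the error converges to the nearest neighbor risk. For exponentially long inputs, we construct a universal language that attains the larger bound.

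## 1 Introduction

Preferring the simplest explanation of the data is one of the oldest principles in machine learning. It underlies the minimum description length (MDL) method and many generalization bounds, and it is often invoked to explain why overparameterized models predict well. Its purest form is the rule that returns the shortest program reproducing all training labels.

This rule is well understood when a short program labels the whole population correctly (Blumer et al., 1987). With noisy labels, the classical advice is to trade length against training error. Modern models, however, are routinely trained to interpolate, and their test error often stays moderately above the best achievable. Mallinar et al. (2022) call this *tempered* overfitting.

Manoj and Srebro (2023) proved that the shortest program overfits in a tempered way. For binary labels and a short classifier with error $L$, their analysis gives two curves,
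$$
\ell_{\rm samp}(L)=2L(1-L),\qquad \ell_{\rm ag}(L)=1-L^L(1-L)^{1-L}.
$$
The first is the limiting error when that classifier's labels are flipped independently of the input. The second is an upper bound for arbitrary distributions. At $L=1\%$ they equal $2.0\%$ and $5.4\%$, and their ratio diverges as $L\to0$. Whether the error can exceed $\ell_{\rm samp}$ was left open. Later evidence favored the larger curve: for two-part MDL with a worst-case code, $\ell_{\rm ag}$ is attained (Zhu and Srebro, 2025). We show that programming languages behave better.

> *Unless the inputs are exponentially long, the shortest interpolating program has at most about twice the error of any short classifier, whatever the data distribution.*

The reason is that programs can be mixed. For intuition only, suppose that $p(y|x)$ maximizes the expected log-likelihood over a convex class. First-order optimality gives $\mathbb E[g(y|x)/p(y|x)]\le1$ for every $g$ in the class. By Cauchy–Schwarz,
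$$
\mathbb E\,p(y|x)\ \ge\ \big(\mathbb E\sqrt{g(y|x)}\big)^2 .
$$
Let $g$ follow a classifier of error $L$ with odds $(1-L)^2:L^2$. The right side then equals $1-\ell_{\rm samp}(L)$.

This calculation does not apply directly to an interpolator. Its length can be linear in the sample size, and its expected log-likelihood is typically $-\infty$. We instead apply Cauchy–Schwarz to the marginal likelihoods of all subsamples, which gives an exact finite-sample inequality.

**Related Work.** The closest work is Manoj and Srebro (2023). Grünwald and Langford (2007) showed that MDL can be inconsistent under misspecification, and Zhu and Srebro (2025) found its worst-case error over arbitrary codes. The curve $\ell_{\rm samp}$ is the nearest neighbor bound of Cover and Hart (1967). The first-order condition above is the reverse information projection inequality of Li (1999). Appendix A discusses further work and the origins of our tools.

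**Contributions.** Our main result is a distribution-free bound with leading term $\ell_{\rm samp}$ (Theorem 5). More generally, it bounds the classification error of the shortest interpolator by the Brier score of any short probabilistic program. We then identify the exact limiting error for a fixed distribution, with no computability assumption on that distribution (Theorem 8). Finally, we show that the restriction on input length cannot be dropped (Theorem 9).

## 2 Agnostic Interpolation Learning via Held-Out Likelihood Mixing

We first study the Bayesian posterior over all programs. Section 3 transfers the result to the shortest one.

**Setting.** The input space is $\mathcal X=\{0,1\}^{\mathbb N}$ and the label space is $\mathcal Y=\{0,\dots,K-1\}$, with $K\ge2$. The sample $S=(z_1,\dots,z_m)$ consists of $m\ge2$ independent examples $z_i=(x_i,y_i)$ from an arbitrary distribution $D$. We say that $D$ has *input length* $b$ if all bits after the $b$-th are almost surely zero.

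The *separation length* $b(S)$ is the least $b\ge1$ such that any two examples whose inputs share their first $b$ bits are identical. The sample is *interpolable* if $b(S)<\infty$. Logarithms are natural unless marked otherwise.

**Programs.** An *interpreter* is an algorithm $A(p,x)$ that receives a finite binary string $p$ and can query the bits of $x$. The strings $p$ on which it halts for some $x$ must form a prefix-free set. We fix an interpreter $U$ with the following standard property.

**Assumption 1 (Universality).** *For every interpreter $A$ there is a string $w$ such that $U(wp,x)=A(p,x)$ for all $p$ and $x$.*

A *forecaster* is a program $f$ for $U$ that halts on every $x$ and outputs a rational probability vector $f(\cdot|x)$ on $\mathcal Y$. A *classifier* is a forecaster $h$ that always outputs a point mass, whose location we denote by $h(x)$. We write $\mathcal F$ and $\mathcal H$ for these two sets of programs.

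The set $\mathcal F$ is computably enumerable. Indeed, by compactness of $\mathcal X$, a program that halts everywhere has a uniform time bound, and an exhaustive search will find it. Constants $c,c_0,C$ depend only on $U$ and $K$, and $C$ may change from line to line.

For $z=(x,y)$, write $f(z)=f(y|x)$. The error and the Brier score of a forecaster are
$$
\operatorname{err}(f)=1-\mathbb E f(z),\qquad B(f)=\mathbb E\big[1-2f(z)+\|f(\cdot|x)\|_2^2\big].
$$
For a classifier, $\operatorname{err}$ is the misclassification probability. The Brier loss lies in $[0,2]$, and we denote its average on $S$ by $B_S(f)$. For an interpolable sample, $\hat h$ is a shortest classifier that fits $S$, with ties broken arbitrarily.

**Posterior.** The prior $\pi(f)=2^{-|f|}$ has total mass at most one by Kraft's inequality. For $T\subseteq[m]$, define
$$
f(T)=\prod_{i\in T}f(z_i),\qquad M(T)=\sum_{f\in\mathcal F}\pi(f)f(T),\qquad \rho_T(f)=\frac{\pi(f)f(T)}{M(T)} .
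$$
The marginal likelihood $M(T)$ is positive because $\mathcal F$ contains the uniform forecaster. For $T=[m]$ we write $f(S)$, $M(S)$ and $\rho$. The argument concerns the ratios
$$
\mu_V=\frac{M(V^c)}{M(S)},\qquad V\subseteq[m],
$$
which measure the gain in likelihood from holding out $V$.

### 2.1 Mixing over Held-Out Sets

Let $a(f)=1-\operatorname{err}(f)$. Almost surely, each of the countably many forecasters with $a(f)=0$ has $f(S)=0$. For a fixed set $V$, define
$$
e_V=\sum_{f:\,a(f)>0}\rho_{V^c}(f)\,\frac{f(V)}{a(f)^{|V|}}=\frac1{\mu_V}\sum_{f:\,a(f)>0}\frac{\rho(f)}{a(f)^{|V|}} .
$$
The weights $\rho_{V^c}$ are independent of the examples in $V$, and $\mathbb E f(V)=a(f)^{|V|}$. Hence $\mathbb E e_V\le1$. Since $\sum_V\binom m{|V|}^{-1}=m+1$, Markov's inequality shows that with probability at least $1-\delta$,
$$
\sum_{V}\binom m{|V|}^{-1}e_V\le\frac{m+1}{\delta}.
$$

We bound each summand from below. For $a,\varepsilon\in(0,1]$, the second expression for $e_V$ gives
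$$
e_V\ge \mu_V^{-1}\,a^{-|V|}\,\rho\{f:a(f)\le a\}.
$$
A binomial probability is at most one, so also $\binom m{|V|}^{-1}\ge(\varepsilon a)^{|V|}(1-\varepsilon a)^{m-|V|}$. This proves our first inequality.

**Lemma 1 (Held-Out Mixing).** *With probability at least $1-\delta$, we have $\rho\{f:a(f)=0\}=0$ and, for all $a,\varepsilon\in(0,1]$,*
$$
\rho\{f:a(f)\le a\}\ \sum_V\varepsilon^{|V|}(1-\varepsilon a)^{m-|V|}\,\mu_V^{-1}\ \le\ \frac{m+1}{\delta}.
$$

Thus, if the posterior gives noticeable weight to inaccurate programs, the ratios $\mu_V$ must be large.

### 2.2 Mixing Programs

Convexity limits how large these ratios can be. Fix a forecaster $q$ and $\varepsilon=2^{-j}$ with $j\in\mathbb N$. For each $f\in\mathcal F$, define
$$
g_f(y|x)=\big(1-\varepsilon\|q(\cdot|x)\|_2^2\big)f(y|x)+\varepsilon\,q(y|x)^2 .
$$
This is a rational probability vector. An interpreter can compute it from the concatenation $1^j0\,q\,f$, which it can parse because $\mathcal F$ is prefix-free and enumerable.

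By Assumption 1, $g_f$ has a program of length $|f|+|q|+j$ plus a constant, and distinct $f$ give distinct programs. Therefore, for some $c_0\ge1$,
$$
\sum_f\pi(f)\,g_f(S)\le \frac{c_0\,2^{|q|}}{\varepsilon}\,M(S).
$$
Now expand the product $g_f(S)$, letting $V$ be the set of indices that contribute the second summand. Dividing by $M(S)$ gives the second inequality.

**Lemma 2 (Program Mixing).** *Let $q_i=q(z_i)$ and $s_i=\|q(\cdot|x_i)\|_2^2$. For every sample, every $q\in\mathcal F$ and every $\varepsilon=2^{-j}$,*
$$
\sum_V\ \prod_{i\in V}\varepsilon q_i^2\ \prod_{i\notin V}(1-\varepsilon s_i)\ \mu_V\ \le\ \frac{c_0\,2^{|q|}}{\varepsilon}.
$$

### 2.3 An Error Bound for the Posterior

One lemma involves $\mu_V^{-1}$ and the other involves $\mu_V$. When we multiply them and apply Cauchy–Schwarz, the marginal likelihoods cancel and the sum over $V$ factorizes. On the event of Lemma 1,
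$$
\rho\{f:a(f)\le a\}\prod_{i=1}^m\Big(\sqrt{(1-\varepsilon a)(1-\varepsilon s_i)}+\varepsilon q_i\Big)^2\ \le\ \frac{c_0\,2^{|q|}(m+1)}{\varepsilon\delta}. \tag{1}
$$
The Brier score appears when we expand in $\varepsilon$.

**Theorem 3 (Agnostic Posterior Bound).** *For every $D$, with probability at least $1-\delta$, the following holds for all $q\in\mathcal F$, $\ell\in[0,1]$ and $t\ge0$. If $\rho\{f:\operatorname{err}(f)\ge\ell\}\ge e^{-t}$, then*
$$
\ell\le B_S(q)+16\sqrt{B_S(q)\,r}+32\,r,\qquad r=\frac{t+|q|+\log(cm^2/\delta)}{m}.
$$
*In particular, this bounds $\operatorname{err}(f)$ for every $f$ with $\rho(f)\ge e^{-t}$.*

*Proof.* Work on the event of Lemma 1, where the hypothesis forces $\ell<1$. Set $a=1-\ell$, $c=32c_0$ and $B=B_S(q)$. Let $\beta_i=1-2q_i+s_i$ be the Brier loss on $z_i$, and let $u_i$ be the $i$-th bracket in (1). For every power of two $\varepsilon\in[\frac1{16m},\frac18]$, inequality (1) gives
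$$
2\sum_{i=1}^m\log u_i\le mr. \tag{2}
$$

The identity $\sqrt{AA'}=\frac12(A+A')-\frac12(\sqrt A-\sqrt{A'})^2$ yields
$$
u_i=1+\frac\varepsilon2(\ell-\beta_i)-\frac{\varepsilon^2(a-s_i)^2}{2\big(\sqrt{1-\varepsilon a}+\sqrt{1-\varepsilon s_i}\big)^2}.
$$
The denominator is at least $4$. Moreover, $1-s_i\le1-q_i^2\le2(1-q_i)$ and $(1-q_i)^2\le\beta_i$, so
$$
(a-s_i)^2\le\ell^2+(1-s_i)^2\le\ell+4\beta_i.
$$
It follows that $u_i\ge1+v_i$, where $v_i=\frac\varepsilon2(\ell-\beta_i)-\varepsilon^2(\ell+\beta_i)$.

Since $\varepsilon\le\frac18$, we have both $|v_i|\le\frac58\varepsilon(\ell+\beta_i)$ and $|v_i|\le\frac{11}8\varepsilon$. Hence $v_i^2\le\varepsilon^2(\ell+\beta_i)$. Using $\log(1+v)\ge v-v^2$ for $v\ge-\frac12$, we obtain
$$
2\log u_i\ge\varepsilon(\ell-\beta_i)-4\varepsilon^2(\ell+\beta_i).
$$
Substituting into (2) gives $(1-4\varepsilon)\ell\le(1+4\varepsilon)B+r/\varepsilon$, and therefore
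$$
\ell\le B+16\varepsilon B+2r/\varepsilon .
$$

Let $\varepsilon_*=\min\{\frac18,\sqrt{r/(4B)}\}$, read as $\frac18$ if $B=0$, and take the power of two $\varepsilon\in(\varepsilon_*/2,\varepsilon_*]$. This choice is admissible because $r\ge1/m$ and $B\le2$. It gives $16\varepsilon B\le8\sqrt{Br}$ and $2r/\varepsilon\le\max\{32r,8\sqrt{Br}\}$. ∎

## 3 Applications, Exact Limits and Lower Bounds

Theorem 3 covers every program with posterior weight $e^{-o(m)}$. We first show that the shortest interpolator has such weight when the inputs have subexponential length. We then treat fixed distributions and exponentially long inputs.

### 3.1 From the Posterior to the Shortest Program

The marginal likelihood could be spread over many long programs. The next lemma says that in this case a short interpolator exists as well. Its proof, in Appendix B, adapts the online covering argument of Vereshchagin and Vitányi (2010).

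**Lemma 4 (Coding).** *Let $S$ be an interpolable sample whose inputs vanish after the first $b$ bits. Some classifier that reads only these $b$ bits fits $S$ and has length at most*
$$
\log_2\frac1{M(S)}+C\log(mb).
$$

Define the Cover–Hart curve $\psi(L)=2L-\frac K{K-1}L^2$. For $K=2$ it equals $\ell_{\rm samp}$.

**Theorem 5 (Agnostic Interpolation).** *Let $D$ have input length $b$, and put $r_q=\big(|q|+\log(mb/\delta)\big)/m$. With probability at least $1-\delta$, if $S$ is interpolable, then for all forecasters $q$ and all classifiers $h$,*
$$
\operatorname{err}(\hat h)\le B(q)+C\Big(\sqrt{B(q)\,r_q}+r_q\Big), \tag{3}
$$
$$
\operatorname{err}(\hat h)\le\psi(\operatorname{err}(h))+C\Big(\sqrt{\operatorname{err}(h)\,r_h}+r_h\Big). \tag{4}
$$

*Proof.* Lemma 4 gives $\rho(\hat h)=2^{-|\hat h|}/M(S)\ge(mb)^{-C}$. Theorem 3, at level $\delta/2$, then gives (3) with $B_S(q)$ in place of $B(q)$.

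The Brier loss has variance at most $2B(q)$. Apply Bernstein's inequality to each $q$ at level $\pi(q)\delta/2$. With probability at least $1-\delta/2$, all $q$ satisfy
$$
B_S(q)\le B(q)+2\sqrt{B(q)r_q}+2r_q.
$$
This proves (3).

For (4), let $L=\operatorname{err}(h)$ and let $\theta\in[0,1]$ be a multiple of $1/m$ with $|\theta-L|\le1/m$. Let $h^\theta$ be the forecaster that gives probability $1-\theta$ to $h(x)$ and $\theta/(K-1)$ to every other label. Then $|h^\theta|\le|h|+C\log m$, and direct calculation gives
$$
B(h^\theta)=\psi(L)+\tfrac K{K-1}(\theta-L)^2 .
$$
Apply (3) with $q=h^\theta$ and use $\psi(L)\le2L$. ∎

The remainder in (4) has the form that Manoj and Srebro obtain under independent label noise, with the input length in place of the separation length. Section 3.2 shows that the leading term is optimal.

**Two-Part Codes.** Let $K=2$, and let $\theta(h)$ be the training error of $h$. For $\lambda\in(0,1]$, let $\hat h_\lambda$ minimize
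$$
\lambda|h|+\log_2\binom m{m\theta(h)}
$$
over classifiers with $\theta(h)\le\frac12$. For arbitrary codes and unrestricted inputs, the worst-case limiting error of this rule is $1-2^{-H_2(L)/\lambda}$, where $H_2$ is binary entropy in bits (Zhu and Srebro, 2025). This tends to one as $\lambda\to0$. Our bound does not depend on $\lambda$.

**Corollary 6 (Two-Part MDL).** *On the event of Theorem 5, and with a larger constant $C$, each of (3) and (4) holds for all $\hat h_\lambda$ with $\lambda\in(0,1]$, provided that $S$ is interpolable and the right side is below $\frac12$.*

*Proof.* Let $\theta=\theta(\hat h_\lambda)$. Comparing the objective at $\hat h_\lambda$ and $\hat h$, and using $\lambda\le1$, gives
$$
|\hat h_\lambda|+\log_2\binom m{m\theta}\le|\hat h|.
$$
The forecaster $f=(\hat h_\lambda)^\theta$ has likelihood $f(S)=2^{-mH_2(\theta)}\ge\big[(m+1)\binom m{m\theta}\big]^{-1}$. Hence $\rho(f)\ge m^{-C}\rho(\hat h)$, and the proof of Theorem 5 applies to $f$.

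Finally, $\operatorname{err}(f)=(1-2\theta)\operatorname{err}(\hat h_\lambda)+\theta$ is a convex combination of $\operatorname{err}(\hat h_\lambda)$ and $\frac12$. If it is below $\frac12$, it is at least $\operatorname{err}(\hat h_\lambda)$. ∎

**Random Interpolators.** Another rule draws a classifier $\tilde h$ from the prior conditioned on fitting $S$. Equivalently, $\tilde h\sim\rho(\cdot\,|\,\mathcal H)$. This rule needs no restriction on the input length.

**Corollary 7 (Random Interpolation).** *For every $D$, with probability at least $1-2\delta$ over $S$ and $\tilde h$, if $S$ is interpolable, then (3) and (4) hold for $\tilde h$ with $b=b(S)$.*

*Proof.* Let $G$ be the least power of two with $G\ge mK$. Consider programs that contain $m$, $b$, a forecaster $f$, and a list of numbers $\xi_w\in\{0,\frac1G,\dots,\frac{G-1}G\}$ indexed by $w\in\{0,1\}^b$. Each number takes $\log_2G$ bits.

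On input $x$, the program divides $[0,1)$ into half-open intervals of lengths $(1-\frac1m)f(y|x)+\frac1{mK}$, one for each label $y$. It returns the label whose interval contains $\xi_w$, where $w$ is the $b$-bit prefix of $x$.

The interval of $y$ contains at least a fraction $(1-\frac1m)f(y|x)$ of the grid. Distinct examples use distinct list entries, so at least a fraction $(1-\frac1m)^mf(S)\ge f(S)/4$ of the lists fit $S$. Summing the prior over the lists cancels their contribution to the program length. Summing also over $f$ gives $\rho(\mathcal H)\ge(mb)^{-C}$.

Apply Theorem 3 with $e^{-t}=\delta\rho(\mathcal H)$. The programs that violate its bound have posterior mass at most $\delta\rho(\mathcal H)$, so $\tilde h$ is among them with probability at most $\delta$. Conclude as in Theorem 5. ∎

### 3.2 The Exact Limit for a Fixed Distribution

When $D$ is fixed and $m$ grows, we can identify the limit, even for infinite inputs. Let $\eta(y|x)$ be the true conditional distribution. It need not be computable.

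Fix a measurable $\varphi:\mathcal X\times\mathcal Y\to[0,1]$ and $\kappa\in(0,\frac12]$, and write $\bar\varphi(h)=\mathbb E\varphi(x,h(x))$. We use a tilted form of prior likelihood mixing (Robbins, 1970; Kirschner et al., 2025):
$$
W_m^\pm=\sum_{h\in\mathcal H}\pi(h)\prod_{i=1}^m\frac{\mathbf 1\{h(x_i)=y_i\}}{\eta(z_i)}\Big(1\pm\kappa\big(\bar\varphi(h)-\varphi(z_i)\big)\Big).
$$
Each factor is nonnegative. Averaging first over the label shows that its mean is at most
$$
\mathbb E\big[1\pm\kappa\big(\bar\varphi(h)-\varphi(x,h(x))\big)\big]=1.
$$
Thus $W^+$ and $W^-$ are nonnegative supermartingales that start at or below one. By Ville's inequality, with probability at least $1-\delta$, neither ever exceeds $2/\delta$.

Keep only the term of $\hat h$, and use $\log(1+v)\ge v-v^2$. On this event, for every $m$ at which the sample is interpolable,
$$
\Big|\bar\varphi(\hat h)-\frac1m\sum_{i=1}^m\varphi(z_i)\Big|\le\kappa+\frac{|\hat h|\log2+\sum_i\log\eta(z_i)+\log(2/\delta)}{\kappa m}. \tag{5}
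$$
It remains to bound the numerator.

**Theorem 8 (Nearest Neighbor Limit).** *Fix $D$ such that $\frac1m\log b(S)\to0$ in probability. For every bounded measurable $\varphi$, we have $\bar\varphi(\hat h)\to\mathbb E\varphi(x,y)$ in probability. In particular,*
$$
\operatorname{err}(\hat h)\ \longrightarrow\ 1-\mathbb E\|\eta(\cdot|x)\|_2^2 .
$$
*If the hypothesis holds almost surely, so do the conclusions.*

*Proof.* We may assume that $\varphi$ takes values in $[0,1]$. By martingale convergence, the conditional entropy of $y$ given the first $j$ bits of $x$ tends to $-\mathbb E\log\eta(z)$. Rational approximation therefore gives a strictly positive forecaster $q$ that reads only a finite prefix, of length $j$ say, and satisfies
$$
\mathbb E\log\frac{\eta(z)}{q(z)}\le\kappa^2.
$$

Let $b=\max\{j,b(S)\}$, and set all input bits after the $b$-th to zero. The truncated sample has marginal likelihood at least $2^{-|q|}q(S)$. The classifier that Lemma 4 provides for it also fits $S$. Hence
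$$
|\hat h|\log2\le-\sum_i\log q(z_i)+|q|+C\log(mb).
$$
By the law of large numbers, the right side of (5) is at most $2\kappa+o(1)$, and $\frac1m\sum_i\varphi(z_i)\to\mathbb E\varphi$. Let $\kappa$ and $\delta$ tend to zero along a sequence. For the error, take $\varphi(x,y)=\eta(y|x)$, so that $\bar\varphi(h)=1-\operatorname{err}(h)$. ∎

For $K=2$ and Bayes error $L^*$, Jensen's inequality bounds this limit by $\ell_{\rm samp}(L^*)$. The earlier result was the upper bound $\ell_{\rm ag}(L^*)$, assuming $\mathbb E\log b(S)=o(m)$ and a computable Bayes classifier (Manoj and Srebro, 2023).

**Optimality of Theorem 5.** Let $x$ be uniform on $b=\lceil3\log_2m\rceil$ bits. Let $y$ be independent of $x$, equal to $0$ with probability $1-L$ and otherwise uniform on the remaining labels, where $L$ is rational. The constant classifier has error $L$, and $S$ is interpolable with probability at least $1-1/m$.

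Here $\eta$ is itself a forecaster. By Lemma 4, the numerator in (5) is at most $O(\log m)$ for $\delta=1/m$. Taking $\varphi=\eta$ and $\kappa=m^{-1/2}$ shows that $\operatorname{err}(\hat h)\to\psi(L)$ in probability.

### 3.3 Exponentially Long Inputs

Corollary 7 and Theorem 8 depend only on the separation length, whereas Theorem 5 depends on the input length. This difference is necessary. With exponentially many features, we can hide the signal from all short programs except those that read a single bit. We use the Borsuk–Ulam theorem: every continuous odd map from the unit sphere of $\mathbb R^{R+1}$ to $\mathbb R^R$ has a zero (Matoušek, 2003).

Let $K=2$, and let $\iota(w)$ be the integer with binary expansion $1w$. Define an interpreter $U^+$ as follows.

- On the program $00p$, it runs $U(p,x)$.
- On the program $up$ with $u\in\{01,10,11\}$, it waits until $p$ is enumerated as a forecaster of $U$. It then predicts the bit of $x$ at position $2\iota(up)$.

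This interpreter satisfies Assumption 1, and it lengthens the programs of $U$ by only two bits.

**Theorem 9 (Lower Bound).** *Let $0<L<\frac12$ and $0<L'<\ell_{\rm ag}(L)$. For all large $m$, there is a distribution of input length at most $2^{mH_2(L)}$ under which the constant classifier $0$ has error $L$. Under these distributions, with probability tending to one, $S$ is interpolable and every shortest $U^+$-classifier fitting $S$ has error at least $L'$.*

*Proof.* Note that $L'<\frac12$. Choose $\alpha$ with $-\log_2(1-L')<\alpha<H_2(L)$, and set $n=\lfloor\alpha m\rfloor$ and $b=2^{n+4}$. For large $m$, we have $b\le2^{mH_2(L)}$.

Let $f_1,\dots,f_R$ be the forecasters of $U$ of length at most $n$. Kraft's inequality gives $R\le2^n$. Padding a constant classifier with ignored bits gives $R\ge2^n/n^C$. The forecasters of $U^+$ of length at most $n+2$ are the $R$ programs $00f_k$ and $3R$ bit readers. The readers use distinct even positions below $b$.

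For $s\in[-1,1]^{3R}$, define a product distribution $P_s$ on $\{0,1\}^b$. The bit used by reader $j$ equals one with probability $\frac12\big(1+(1-2L')s_j\big)$, and all other bits are fair. Draw $y\sim\operatorname{Ber}(L)$. Then draw $x\sim P_s$ if $y=1$ and $x\sim P_{-s}$ if $y=0$. Every reader has error at least $L'$, with equality when $s_j=1$.

We next choose $s$. The functions
$$
\Gamma_k(s)=\mathbb E_{P_s}f_k(1|x)-\mathbb E_{P_{-s}}f_k(1|x),\qquad k=1,\dots,R,
$$
are continuous and odd. Following Hobby and Rice (1965), associate a step function with each unit vector $v=(v_0,\dots,v_R)$. Cut $[0,3R]$ into consecutive intervals of lengths $3Rv_i^2$, and assign the value $\operatorname{sign}(v_i)$ to the $i$-th interval. Let $s_j(v)$ be the integral of this function over $[j-1,j]$.

The map $v\mapsto s(v)$ is continuous and odd. There are only $R$ cuts, so at least $2R$ coordinates of $s(v)$ equal $\pm1$. By Borsuk–Ulam, some $v$ satisfies $\Gamma_k(s(v))=0$ for all $k$. After replacing $v$ by $-v$ if necessary, at least $R$ coordinates equal $+1$. Fix $s=s(v)$.

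Condition on the labels, and let $\theta$ be their mean. If $f_k$ is a classifier, then $\Gamma_k(s)=0$ says that it predicts one with the same probability $p$ under both labels. It therefore fits $S$ with probability
$$
p^{m\theta}(1-p)^{m(1-\theta)}\le2^{-mH_2(\theta)}.
$$
Since $\theta\to L$ in probability and $\alpha<H_2(L)$, a union bound shows that no such classifier fits $S$, with probability tending to one.

The readers with $s_j=1$ fit $S$ independently, each with probability $(1-L')^m$. Since $R(1-L')^m\to\infty$, one of them fits with probability tending to one. On these two events, every shortest interpolator is a reader. ∎

The proof is unchanged if the bits after position $b$ are fair coins. Samples are then almost surely interpolable, and the fair odd positions give $\mathbb E\log b(S)=O(\log\log m)$. Hence $\ell_{\rm ag}$ cannot be improved in a finite-sample bound that covers all universal languages and depends on the inputs only through the separation length.

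## 4 Conclusion

The gap between the two error curves for shortest-program interpolation is governed by the input length. For inputs of length $2^{o(m)}$, the worst case is the Cover–Hart curve, so arbitrary misspecification costs no more than independent label noise. For a fixed distribution with subexponential separation length, the limit is exactly the nearest neighbor risk. With exponentially many features and a distribution that varies with $m$, the larger curve is attained.

Our predictors are programs that halt on every input, and Lemma 4 uses this. That lemma also uses unrestricted computation, so Theorem 5 does not cover smallest circuits or smallest neural networks. Theorem 9 concerns a two-bit modification of a given universal language, and we do not claim it for every such language. The argument of Section 2 needs only that predictors can be mixed at a small additive cost in length, which makes restricted languages a natural next case.

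## References

- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- A. Ambroladze, E. Parrado-Hernández and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS*, 2006.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.
- J. Cheng and A. Spiegel. Understanding double descent through universal compression. arXiv:2611.33759, 2026.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- D. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.
- P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.
- P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 2017.
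- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 1965.
- J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv preprint, 2025.
- J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
- N. S. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv preprint, 2020.
- J. Rissanen. Modeling by shortest data description. *Automatica*, 1978.
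- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
- N. Vereshchagin and P. Vitányi. Rate distortion and denoising of individual data using Kolmogorov complexity. *IEEE Trans. Inf. Theory*, 2010.
- L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS*, 2020.
- L. Yang et al. Does compression imply generalization? A minimum description length perspective. arXiv:2610.21376, 2026.
- J. Zhu, D. Baron and M. Duarte. Recovery from linear measurements with complexity-matching universal signal estimation. *IEEE Trans. Signal Process.*, 2015.
- X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. *COLT*, 2025.

## Appendix A. Related Literature

**Description Length and Interpolation.** Two-part codes were developed by Rissanen (1978) and analyzed by Barron and Cover (1991). Manoj and Srebro (2023) bound the length of the shortest interpolator and then apply a generalization bound to all programs of that length. Our argument also uses that the program cannot be substantially shortened by mixing. Harel et al. (2024) prove tempered overfitting for smallest and random interpolating networks. Recent work relates compression to PAC-MDL bounds (Yang et al., 2026) and to double descent (Cheng and Spiegel, 2026).

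**Compression as Sampling.** Donoho (2002) observed that minimum-complexity denoising behaves like posterior sampling, and Zhu, Baron and Duarte (2015) conjectured a corresponding factor of two in compressed sensing. Both assume a correctly specified noise model. Nakkiran and Bansal (2020) found empirically that interpolating classifiers reproduce the label distribution. Theorem 8 proves a statement of this kind for shortest programs.

**Likelihood Mixing and Convexity.** For a single set $V$, the variable $e_V$ follows the data-splitting idea behind learned PAC-Bayes priors (Ambroladze et al., 2006) and universal inference (Wasserman et al., 2020). The role of convexity under misspecification is studied by Li (1999) and Grünwald and van Ommen (2017). Kirschner et al. (2025) combine it with likelihood mixing to obtain confidence sequences for an information projection. Lemma 2 expresses convexity through marginal likelihoods, so no projection needs to exist or be learnable.

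## Appendix B. Proof of the Coding Lemma

Vereshchagin and Vitányi (2010) use online covering to turn many descriptions of an object into one shorter description. We give a weighted version, derandomized with a potential function in the style of Alon et al. (2009).

Let $k=\lceil\log_2(1/M(S))\rceil$. The uniform forecaster shows that $0\le k\le Cm$. Let $\mathcal S$ be the set of all interpolable samples of size $m$ with $b$-bit inputs, and let $N=|\mathcal S|\le(2^bK)^m$. Put
$$
n_0=m(b+K)+1>\log(2N),\qquad \Lambda=2^kn_0 .
$$
The construction below depends only on $m$, $b$ and $k$.

**A Stream of Tables.** A *table* is a function $\tau:\{0,1\}^b\to\mathcal Y$. Enumerate the forecasters. For each $f$, list every table $\tau$ with the weight
$$
\Lambda\,\pi(f)\prod_{w\in\{0,1\}^b}f\big(\tau(w)\,\big|\,w00\cdots\big).
$$
Split each item into finitely many copies of rational weight at most $\frac12$. This gives a computable stream $(\tau_t,p_t)_{t\ge1}$ with $\sum_tp_t\le\Lambda$.

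For a given $f$, the total weight of the tables fitting $S$ is $\Lambda\pi(f)$ times the product of $f(z)$ over the distinct examples of $S$. This product is at least $f(S)$. Therefore
$$
\sum_{t:\ \tau_t\text{ fits }S}p_t\ \ge\ \Lambda M(S)\ \ge\ n_0. \tag{6}
$$

**Online Selection.** We keep or discard each table as it arrives. After $t$ steps, let $J_t$ be the number of kept tables, and let $\mathcal S_t\subseteq\mathcal S$ be the set of samples that no kept table fits. Define
$$
\Phi_t=\frac1N\sum_{S'\in\mathcal S_t}\ \prod_{u\le t:\ \tau_u\text{ fits }S'}\frac1{1-p_u}\ +\ 2^{J_t}\prod_{u\le t}\frac1{1+p_u}.
$$
Initially $\Phi_0=2$. If we kept $\tau_t$ with probability $p_t$, the expected value of each summand would be unchanged. Hence one of the two decisions gives $\Phi_t\le\Phi_{t-1}$. All quantities are rational, so an algorithm can make such a decision at every step.

The second term of the potential gives $2^{J_t}\le2e^\Lambda$, so at most $3\Lambda$ tables are ever kept. If no kept table ever fitted $S$, the first term would give, for all $t$,
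$$
\exp\Big(\sum_{u\le t:\ \tau_u\text{ fits }S}p_u\Big)\le2N.
$$
This contradicts (6). Thus the $j$-th kept table fits $S$ for some $j\le3\Lambda$.

**The Program.** Write self-delimiting codes for $m$, $b$ and $k$, followed by $j-1$ in exactly $k+\lceil\log_2(3n_0)\rceil$ bits. An interpreter runs the selection until the $j$-th table is kept, and then applies that table to the first $b$ bits of its input. These descriptions form a prefix-free set. By Assumption 1, we obtain a classifier of length at most $k+C\log(mb)$ that fits $S$. ∎
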